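\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tk}{\widetilde\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\operatorname{ind}}
\allowdisplaybreaks

\title{\bf The best accuracy attainable by Edgeworth expansions in sphericity
testing under monotone incomplete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately an Edgeworth expansion of arbitrary order can
approximate the null distribution of the likelihood ratio test statistic for
sphericity. The data are normal, of dimension $p\ge3$, with any monotone
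missing pattern and $N_1>p$ complete observations. We determine the uniform
error at every order $s$ up to a factor $C^{s+1}$, where $C$ is absolute. Along
every sequence of designs for which the statistic is asymptotically normal, we
then show that the smallest error over all orders is $\exp\{-(1+o(1))\cE\}$ and
occurs at $s\sim2\cE$. Here $\cE$ is a max--min value of an elementary function
in the complex plane. It has a closed form when $p\ge3N_1/5$, and
$\cE\sim(\pi-2)p^2/8$ when $p\to\infty$ and $p/N_1\to0$. For complete data with
$d=N_1-p$ fixed, the best error is $p^{-d^2/4+o(1)}$. After adding $p$
observations that all lack the last variable, no choice of orders makes the
error tend to zero.
\end{abstract}

\section{Introduction}
This paper concerns the limits of Edgeworth approximation for the likelihood
ratio test (LRT) of
\begin{equation}\label{eq:H}
H_0:\bm\Sigma=\sigma^2\bm I_p\quad\text{vs.}\quad
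H_1:\bm\Sigma\ne\sigma^2\bm I_p
\end{equation}
based on a monotone incomplete sample from $N_p(\bm\mu,\bm\Sigma)$, with
$\bm\mu$ and $\sigma^2$ unknown. All null cumulants of the statistic are known,
so its expansion can be carried to any order. We ask how small the error can be
made in this way.

For complete data, \citet{JY} and \citet{JQ} established asymptotic normality
as $p\to\infty$, including cases where the sample size exceeds $p$ only by a
constant. \citet{W} gave high-dimensional Edgeworth expansions with computable
error bounds; see \citet{AJW} and \citet{FU} for other tests. For monotone data,
\citet{CR} obtained the null moments in the two-step case, and \citet{SYS}
obtained expansions for fixed $p$. Our starting point is \citet{SN}, who derived
the high-dimensional expansion $Q_s$ for two-step data, with a computable error
bound whose main term is $O(m^{-(s+1)})$ for an explicit parameter $m$. These
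error bounds are all upper bounds.

Lower bounds through a leading term are classical for sums of independent
variables \citep{Hall}. The closest sharp result for a statistic of our kind is
due to \citet{Z}, who found the asymptotically exact error of the normal
approximation ($s=0$) for the log determinant of a null Gaussian correlation
matrix, uniformly in the sample size. Related fine asymptotics are given by
\citet{DHR} and \citet{EK}. \citet{SJH} discuss the choice of a truncation
point for a divergent Edgeworth series. That singularities and adjacent saddles
govern the least term of an asymptotic series is a principle of \citet{D} and
\citet{BH}; \citet{Nemes} gives rigorous results of this type for the
incomplete gamma function. To our knowledge, the least \emph{uniform} error over
all orders has not been determined for the sphericity statistic, even with
complete data.

We give a two-sided bound valid at every order. We then find the exact exponent
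of the least error whenever that error tends to zero. The exponent comes from
the nearest singularity of the moment generating function when $p$ is a large
fraction of the number of complete observations, and from a complex saddle
point when the fraction is small.

Section \ref{sec:LR} describes the statistic and its cumulant generating
function. Section \ref{sec:Edg} gives a contour integral for the Edgeworth
remainder. Section \ref{sec:bounds} states the main theorems, Section
\ref{sec:ex} applies them to two-step data, and Section \ref{sec:concl}
concludes. The proofs are in Appendices \ref{app:A}--\ref{app:E}.

\section{Likelihood ratio test for sphericity}\label{sec:LR}
Suppose that variable $j$ is recorded for the first $M_j$ members of a random
sample from $N_p(\bm\mu,\bm\Sigma)$. A \emph{design} is a choice of integers
\[
M_1\ge\dots\ge M_p=N_1>p\ge3 .
\]
Two-step data have $M_j=N=N_1+N_2$ for $j\le p_1$ and $M_j=N_1$ for the other
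$p_2=p-p_1\ge1$ variables. Put
\[
M=\sum_jM_j,\qquad d=N_1-p,\qquad \alpha=d/N_1,\qquad \ell(z)=-\log(1-z)-z .
\]
Let $Y_j$ be the residual sum of squares from regressing variable $j$ on a
constant and the preceding variables. Let $S$ be the total of the $p$ centered
sums of squares. Factoring the likelihood into these regressions gives the
likelihood ratio for \eqref{eq:H}:
\[
\lambda=(S/M)^{-M/2}\prod_{j=1}^p(Y_j/M_j)^{M_j/2}.
\]
We assume $H_0$ throughout. Given the preceding variables, the centered sum of
squares of variable $j$ splits into $Y_j\sim\sigma^2\chi^2_{M_j-j}$ and an
independent $\sigma^2\chi^2_{j-1}$ variable. Hence $(Y_j/S)_j$ is Dirichlet
distributed. For $\Re w<\alpha$ and a constant $b_0>0$ depending on the design,
\begin{equation}\label{eq:mom}
\E[\lambda^{-w}]=b_0^{\,w}\,
\frac{\Gamma[(M-p)/2]}{\Gamma[(M-p-Mw)/2]}
\prod_{j=1}^p\frac{\Gamma[(M_j-j-M_jw)/2]}{\Gamma[(M_j-j)/2]} .
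\end{equation}
For two-step data this is the formula of \citet{CR}.

Let $K$ be the cumulant generating function of $-\log\lambda+\E\log\lambda$.
Let $U(y)$ be the number of poles minus the number of zeros of \eqref{eq:mom}
in $(0,y]$, with multiplicity. We also use the smoothed versions
\begin{equation}\label{eq:smooth}
U_*(y)=\frac12\int_0^p\bigl\{x-M_{\lceil x\rceil}(1-y)_+\bigr\}_+dx,\qquad
K_*(w)=w^2\int_\alpha^\infty\frac{U_*(y)\,dy}{y^2(y-w)},
\end{equation}
and the scales
\[
R^2=\alpha^2K''(0)=\alpha^2\operatorname{Var}(\log\lambda),\qquad
R_*^2=\alpha^2K_*''(0).
\]

\begin{lem}\label{lem:1}
The following hold for every design, with an absolute constant $C$.
\begin{itemize}
\item[(i)] $U$ is bounded, $U\ge1$ on $[\alpha,\infty)$, and
$\displaystyle K(w)=w^2\int_\alpha^\infty\frac{U(y)\,dy}{y^2(y-w)}$.
\item[(ii)] $\displaystyle|R^2-R_*^2|\le
2\int_1^\infty|U(\alpha y)-U_*(\alpha y)|\,y^{-3}dy\le C(1+R_*)$.
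\item[(iii)] On $(0,1)$, $U_*'$ is locally Lipschitz and
$0\le U_*''(y)\le p^2/\{2(1-y)^2\}$ a.e. For $y\ge1$,
$U_*(\alpha y)\le d^2(y-1)^2/4$.
\end{itemize}
\end{lem}

Appendix \ref{app:A} contains the proof. Representations like (i) are familiar
in the theory of infinite divisibility \citep{B}; for ratios of gamma
functions, see also \citet{KP}.

\section{Edgeworth expansions}\label{sec:Edg}
Let $T$ be $-\log\lambda$ standardized by its exact mean and variance, with
distribution function $F$ and characteristic function $\varphi$. On the slit
plane $\cS=\mathbb C\setminus[1,\infty)$ define
\begin{equation}\label{eq:g}
g(z)=\frac{K(\alpha z)}{R^2z^2}
=\frac1{R^2}\int_1^\infty\frac{U(\alpha y)\,dy}{y^2(y-z)} .
\end{equation}
Then $\varphi(t)=\exp\{-t^2g(\zeta)\}$, where $\zeta=it/R$. Let $g_k$ be the
Taylor coefficients of $g$ at $0$. The numbers $2g_k$ are the moments of a
probability measure on $[0,1]$. Thus $g_k$ decreases, and by Lemma
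\ref{lem:1}(i),
\begin{equation}\label{eq:gk}
\frac1{(k+2)R^2}\le g_k\le g_0=\frac12,\qquad g_jg_k\le\frac12g_{j+k},\qquad
\tk^{(k+2)}=\frac{(k+2)!\,g_k}{R^k},
\end{equation}
where $\tk^{(r)}$ is the $r$-th cumulant of $T$. In particular, $R\ge1$.

Write $e^{-t^2g(z)}=\sum_ka_k(t)z^k$ for $|z|<1$. The Edgeworth expansion $Q_s$
is the function with $Q_s(-\infty)=0$ and Fourier--Stieltjes transform
\[
\varphi_s(t)=\sum_{k=0}^sa_k(t)\zeta^k .
\]
It retains the products $\prod_i\tk^{(k_i+2)}$ with $\sum_ik_i\le s$. So $Q_0$
is the standard normal distribution function $\Phi$, and for two-step data $Q_s$
is the expansion of \citet{SN}. Its error is
\[
\Delta_s=\sup_x|F(x)-Q_s(x)| .
\]

A \emph{loop} will mean a closed piecewise smooth curve that avoids $0$ and
winds once around it. Put $\nu=s+1$. If $\zeta\in\cS\setminus\{0\}$ and $\Gamma$
is a loop in $\cS\setminus\{\zeta\}$, the residue theorem gives
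\begin{equation}\label{eq:rem}
\frac{\varphi(t)-\varphi_s(t)}{\zeta^\nu}
=\frac1{2\pi i}\int_\Gamma\frac{e^{-t^2g(z)}}{z^\nu}\,\frac{dz}{z-\zeta}
+(1-\ind_\Gamma\zeta)\,\frac{e^{-t^2g(\zeta)}}{\zeta^\nu}.
\end{equation}
Here $t$ may be complex, and $\ind_\Gamma$ is the winding number.

\section{Error bounds}\label{sec:bounds}
The first result holds in finite samples.

\begin{thm}\label{thm:1}
There are absolute constants $c,C>0$ such that, for every design and every
$s\ge0$,
\[
c^{s+1}\frac{\tk^{(s+3)}}{\sqrt{s!}}\le\Delta_s\le
C^{s+1}\frac{\tk^{(s+3)}}{\sqrt{s!}} .
\]
\end{thm}

The proof is in Appendix \ref{app:B}. Together with \eqref{eq:gk}, the theorem
gives, with new constants,
\begin{equation}\label{eq:crude}
R^{-2}(c\sqrt\nu/R)^\nu\le\Delta_s\le(C\sqrt\nu/R)^\nu .
\end{equation}
Minimizing the left side over $\nu$, and taking $\nu=1$ on the right, we obtain
the following.

\begin{cor}\label{cor:1}
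For every design, $\min_s\Delta_s\ge e^{-CR^2}$ with an absolute $C$. Along a
sequence of designs, the conditions $R\to\infty$, $\Delta_0\to0$ and
$\min_s\Delta_s\to0$ are equivalent.
\end{cor}

To state the exact rate, define
\begin{equation}\label{eq:E}
\cE=\sup_\Gamma\,\min_{w\in\Gamma}\,
\Re\Bigl\{\frac{\overline w}{w}\,K_*(w)\Bigr\},
\end{equation}
where $\Gamma$ runs over the loops in $\mathbb C\setminus[\alpha,\infty)$.

\begin{thm}\label{thm:2}
Consider any sequence of designs with $R\to\infty$. Then $\cE\asymp R^2$, and for
each fixed $A>0$,
\begin{equation}\label{eq:main}
\log\Delta_s=\frac s2\log\frac{s}{2e\,\cE}+o(\cE)
\quad\text{uniformly for }0\le s\le AR^2,
\end{equation}
with $0\log0=0$. Moreover,
\[
\min_{s\ge0}\Delta_s=\exp\{-(1+o(1))\cE\},
\]
and every minimizing order satisfies $s\sim2\cE$.
\end{thm}

The proof is in Appendix \ref{app:D}. Formula \eqref{eq:E} arises by maximizing
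the integrand of the remainder over real $t$ and then choosing the best loop.
The main work is the lower bound, which must exclude cancellation in
\eqref{eq:rem} at each individual order $s$.

\begin{thm}\label{thm:3}
For every design, $\cE\le\min\{K_*(\alpha),\,(\pi-2)p^2/8\}$. In addition:
\begin{itemize}
\item[(i)] if $p\ge3N_1/5$, then $\cE=K_*(\alpha)$;
\item[(ii)] if $p\le N_1/4$, then $\cE<K_*(\alpha)$;
\item[(iii)] if $p\to\infty$ and $p/N_1\to0$, then $\cE\sim(\pi-2)p^2/8$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:E}.

\section{Examples}\label{sec:ex}
In this section the data are two-step. Integration in \eqref{eq:smooth} gives
\begin{align}
R_*^2&=\frac{d^2}2\Bigl\{\frac{N^2}{N_1^2}\,\ell\Bigl(\frac{p_1}N\Bigr)
+\log\Bigl(1+\frac{p_2}d\Bigr)-\frac{p_2}{N_1}\Bigr\},\label{eq:R2}\\
K_*(\alpha)&=\frac{N_1^2}2\Lambda\Bigl(1-\frac{p_1}{N_1}\Bigr)
+\frac{N^2}2\Bigl\{\Lambda(1)-\Lambda\Bigl(1-\frac{p_1}N\Bigr)\Bigr\},\notag
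\end{align}
where
\[
\Lambda(u)=\frac{(u-\alpha)^2}2\log\Bigl(1-\frac\alpha u\Bigr)
+\frac{\alpha^2}2\log\frac u\alpha
-(u-\alpha)\Bigl\{\frac\alpha2+(1-\alpha)\log(1-\alpha)\Bigr\}.
\]
For complete data with $p\ge3N/5$, Theorem \ref{thm:3}(i) becomes
\[
\cE=\frac14\Bigl\{p^2\log\frac Np+d^2\log\frac Nd-pd\Bigr\}.
\]

\subsection{Comparison with the computable bounds}
The parameter of \citet{SN}, who assume $d\ge2$, is
\[
m=\frac{N_1}{N}\Bigl(1-\frac3{2d}\Bigr)R .
\]
Suppose that $p/N_1$ stays away from $1$. The proof of Lemma \ref{lem:1} shows
that $U\le Cp^2$ everywhere and $U\ge cp^2$ on $[1,\infty)$. Hence $R\asymp p$,
and Theorem \ref{thm:1} gives $\Delta_s\asymp p^{-(s+1)}$ for fixed $s$. In this
regime, $m^{-(s+1)}$ is therefore the true order of the error exactly when
$N/N_1$ stays bounded.

At every order, the bound in Theorem 2 of \citet{SN} is at least
$\pi^{-1}\int_m^\infty t^{-1}e^{-t^2/2}dt$, because of its term $I_2(v)$. Take the
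proportions of their Table 5, namely $(N_1,p,p_1)\sim(0.8,0.6,0.4)N$, and let
$N\to\infty$. The largest exponent which that bound could certify is at most
$m^2/2\approx0.0039N^2$. The true exponent is $\cE\approx0.0094N^2$.

\subsection{Dimension close to the number of complete observations}
Fix $d$, let $p\to\infty$, and put
\[
\omega=\frac{Np_2}{N-p_1}.
\]
With $x=p_1/N$, the first term in braces in \eqref{eq:R2} lies between $\ell(x)$
and $\ell(x)/x^2$. Both equal $-\log(1-x)+O(1)$, so
$R_*^2=\frac12d^2\log\omega+O(1)$. Lemma \ref{lem:1}(iii) gives
\[
0\le K_*(\alpha)-\frac{R_*^2}2
=\int_1^\infty\frac{U_*(\alpha y)}{y^3(y-1)}\,dy\le\frac{d^2}8 .
\]
Also $1\le U(\alpha y)\le Cd^2y^2$ for $y\ge1$, by \eqref{eq:UU} below, so
$\tk^{(r)}\asymp R^{-r}$ for fixed $r\ge3$. The results of Section
\ref{sec:bounds} now yield the following.

\begin{cor}\label{cor:2}
For two-step data, let $d$ be fixed and $p\to\infty$. If $\omega\to\infty$, then
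\[
\Delta_s\asymp(\log\omega)^{-(s+3)/2}\ \text{ for fixed }s,\qquad
\min_s\Delta_s=\omega^{-d^2/4+o(1)} .
\]
If $\omega$ is bounded, then $\min_s\Delta_s$ is bounded away from zero.
\end{cor}

For example, let $N_1=p+2$ and $p_2=1$. The best error is $p^{-1+o(1)}$ when
$N_2=0$, and $p^{-(1-a)+o(1)}$ when $N_2\asymp p^a$ with $0<a<1$. When $N_2=p$,
it does not tend to zero. In this last design $m$ is bounded, so growth of $N_1$
and $p$ does not by itself ensure $m\to\infty$.

\section{Conclusions}\label{sec:concl}
For normal monotone samples with $N_1>p\ge3$, some sequence of Edgeworth
expansions is consistent exactly when $R\to\infty$. In that case the best
uniform error is $e^{-(1+o(1))\cE}$. This limits every error bound for $Q_s$,
however it is derived. We have not evaluated the constants in Theorem
\ref{thm:1} or the size of the $o(\cE)$ term. When $p/N_1$ tends to a limit in
$(0,3/5)$, the exponent is given only by the variational formula \eqref{eq:E}.
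Theorem \ref{thm:3} confines the change of mechanism to $1/4\le p/N_1\le3/5$,
and its exact location is left open.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:1}}\label{app:A}
Put $x_j=\{j-M_j(1-y)\}/2$ for $1\le j\le p$, and $x_0=\{p-M(1-y)\}/2$. Let
$n_j$ be the number of integers in $[0,x_j]$. Then
\[
U(y)=\sum_{j=1}^pn_j-n_0,\qquad\sum_{j=1}^px_j-x_0=\frac{p(p-1)}4 .
\]
Thus $U=0$ for $y<\alpha$, and $|U-p(p-1)/4|\le p$ for $y\ge1$. Let
$y\ge\alpha$. If $n_0=0$, then $U\ge n_p\ge1$. Otherwise $n_0\le x_0+1$ and
$n_j>x_j$, so the integer $U$ exceeds $p(p-1)/4-1>0$.

By the Weierstrass product for the gamma function, $K(w)$ is the sum of
$\ell(w/u)$ over the poles $u$ minus the same sum over the zeros. Part (i) now
follows from
\begin{equation}\label{eq:ell}
\ell(w/u)=w^2\int_u^\infty\frac{dy}{y^2(y-w)} .
\end{equation}

Let $y\le1$. The function $x-M_{\lceil x\rceil}(1-y)$ of $x$ has slope $1$ and
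upward jumps. It is positive on a final subinterval of $(0,p]$, of length $q$
say, and $U_*(y)\ge q^2/4$. At most $q+1$ indices $j\ge1$ have $x_j\ge0$. For
these, $n_j$ differs by at most $2$ from the contribution of $(j-1,j]$ to $U_*$.
For the other indices both quantities vanish. If $n_0>0$, then $M(1-y)\le p$, so
$U_*\ge p^2/4-p/2\ge p^2/12$, while $n_0\le p$. Finally, $U_*=p^2/4$ for
$y\ge1$. In all cases,
\begin{equation}\label{eq:UU}
|U-U_*|\le C(1+\sqrt{U_*}).
\end{equation}
We have $R^2=2\int_1^\infty U(\alpha y)y^{-3}dy$, and likewise for $R_*$. So (ii)
follows by the Cauchy--Schwarz inequality.

For $y<y'<1$, the difference $2U_*'(y')-2U_*'(y)$ is the integral of
$M_{\lceil x\rceil}$ over the interval where
$1-y'<x/M_{\lceil x\rceil}\le1-y$. On that interval
$M_{\lceil x\rceil}\le M':=p/(1-y')$, and its length is at most $M'(y'-y)$. This
gives the first claim in (iii). The second follows on replacing
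$M_{\lceil x\rceil}$ by $N_1$ in \eqref{eq:smooth}. \qed

\section{Proof of Theorem \ref{thm:1}}\label{app:B}
Here $c,C$ are positive absolute constants that may change from line to line.
Put $B=g_\nu(\sqrt\nu/R)^\nu$. By \eqref{eq:gk} and Stirling's formula, we must
show that $c^\nu B\le\Delta_s\le C^\nu B$.

\paragraph{Upper bound.}
By \eqref{eq:gk}, $|e^{t^2/2}a_k(t)|$ is at most $2g_k$ times the coefficient of
$z^k$ in $\exp\{|t|^2z/(2-2z)\}$. Evaluating this series at $z=1/4$ gives
\begin{equation}\label{eq:ak}
|a_k(t)|\le2g_k4^ke^{\nu-|t|^2/3}\qquad(|\Im t|\le\sqrt\nu).
\end{equation}
Let $|\Im t|\le\beta:=\min(\sqrt\nu,R)/32$. Summation yields
\begin{align*}
|\varphi(t)-\varphi_s(t)|&\le4g_\nu(4|t|/R)^\nu e^{\nu-|t|^2/3}
&&(|t|\le R/8),\\
|\varphi_s(t)|&\le128(\nu+2)g_\nu|t|^2(8|t|/R)^\nu e^{\nu-|t|^2/3}
&&(|t|\ge R/8),
\end{align*}
where the second line uses $1\le(\nu+2)g_\nu R^2$. For $|t|\ge R/8$ we have
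$|\zeta|\ge1/8$ and $|\Re\zeta|\le1/32$. Then, for $y\ge1$,
\[
\Re\frac{-\zeta^2}{y-\zeta}
=\frac{-y\Re(\zeta^2)+|\zeta|^2\Re\zeta}{|y-\zeta|^2}
\ge\frac{y|\zeta|^2}{2(y+|\zeta|)^2}.
\]
Insert this in \eqref{eq:g}. Using $|\zeta|/(y+|\zeta|)\ge1/(9y)$ gives
$-\log|\varphi(t)|\ge cR^2$. Using $U\ge1$ gives
$-\log|\varphi(t)|\ge c\log(1+|\zeta|)$. Hence
\[
|\varphi(t)|\le e^{-cR^2}(1+|t|/R)^{-c},\qquad
e^{-cR^2}\le C^\nu(\sqrt\nu/R)^{\nu+2}\le C^\nu B .
\]
It follows that $\int|\varphi-\varphi_s|\,|dt/t|\le C^\nu B$ on each line
$\Im t=\pm\beta$. Shifting the Fourier inversion integral to these lines gives
\begin{equation}\label{eq:nonunif}
|F(x)-Q_s(x)|\le C^\nu Be^{-\beta|x|}.
\end{equation}

\paragraph{Lower bound.}
Suppose that a function $D$ and a number $B'>0$ satisfy, for $k=\nu$ or
$k=\nu+1$,
\begin{equation}\label{eq:D}
|D(x)|\le C^\nu B'e^{-c\sqrt\nu|x|},\qquad
\Bigl|\int x^kD(x)\,dx\Bigr|\ge c^\nu\nu^{\nu/2}B' .
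\end{equation}
The region $|x|>L\sqrt\nu$ contributes at most $e^{-cL\nu/2}C^\nu\nu^{\nu/2}B'$ to
the integral. For a large constant $L$ this is less than half the lower bound.
The remaining region then forces $\sup|D|\ge c^\nu B'$.

First let $s\ge1$ and $\nu\ge R^2$. Take $D=Q_s-\Phi$ and $B'=(\sqrt\nu/R)^s$.
The first condition in \eqref{eq:D} follows from \eqref{eq:ak} by inversion
along $\Im t=\pm\sqrt\nu$. The transform $\int e^{wx}dD(x)$ is $e^{w^2/2}$ times a
polynomial with nonnegative coefficients, which contains the term
$\tk^{(s+2)}w^{s+2}/(s+2)!$. Thus
\[
\int x^{s+2}dD\ge\tk^{(s+2)}\ge\nu!\,R^{-s-2}\ge s!\,R^{-s},
\]
and integration by parts gives the second condition. Therefore
$\sup|D|\ge c^\nu(\nu/R^2)^{s/2}$. This exceeds $2$ when $\nu\ge A_0R^2$, for a
large absolute $A_0\ge2$. For such $\nu$,
\[
\Delta_s\ge\sup|D|-1\ge\tfrac12\sup|D|\ge c^\nu B .
\]

For $\nu\le A_0R^2$, take $D=F-Q_s$ and $B'=B$. The first condition is
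\eqref{eq:nonunif}. Since $a_k(t)=-g_kt^2+O(t^4)$ for $k\ge1$,
\begin{equation}\label{eq:lead}
\zeta^{-\nu}\{\varphi(t)-\varphi_s(t)\}=-g_\nu t^2+O(t^3)\qquad(t\to0).
\end{equation}
Hence $\int x^{\nu+2}dD=(\nu+2)!\,g_\nu R^{-\nu}$, which gives the second
condition. \qed

\section{Two lemmas on the exponent}\label{app:C}
For $0<\alpha\le1$, let $\mathcal M_\alpha$ be the class of laws of
$\alpha+(1-\alpha)X$, where $X$ is uniform on $[b,1]$ given a random
$b\in[0,1]$, and
\begin{equation}\label{eq:b}
\Pr(b\ge x)\ge(1-x)^2\qquad(0\le x\le1).
\end{equation}
This description is preserved under weak limits when $\alpha$ converges to a
positive value. Comparison with the density $2(1-b)$ shows that
$\Pr(X\le x)\le x^2$.

The function $4U_*/p^2$ is the distribution function of a member of
$\mathcal M_\alpha$. Indeed, in \eqref{eq:smooth} give $x$ the density $2x/p^2$
and take $b=1-xN_1/(pM_{\lceil x\rceil})\ge1-x/p$.

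For $\mu\in\mathcal M_\alpha$ with distribution function $F_\mu$, put
\[
K_\mu(w)=\int\ell(w/u)\,\mu(du),\qquad
\Psi(w)=\Re\Bigl\{\frac{\overline w}wK_\mu(w)\Bigr\}
=|w|^2\Re\int_\alpha^\infty\frac{F_\mu(u)\,du}{u^2(u-w)},
\]
where we used \eqref{eq:ell}. On the cut, set
$\Psi(v)=\int(-\log|1-v/u|-v/u)\,\mu(du)$. Then $\Psi$ is lower semicontinuous,
because $\Re K_\mu$ is a logarithmic potential plus an affine function, and
$\Im K_\mu$ is locally bounded. Off the cut, its radial derivative satisfies
\begin{equation}\label{eq:radial}
\frac{\partial\Psi}{\partial|w|}=|w|\int\frac{u-\Re w}{u|u-w|^2}\,\mu(du).
\end{equation}
Also $\Psi(w)=-\cos(2\arg w)\log|w|-\Re w\int u^{-1}d\mu+O(1)$ at infinity, so
\begin{equation}\label{eq:infty}
\Psi(w)\to\infty\quad\text{as }w\to\infty\text{ with }\Re w\le1 .
\end{equation}

\begin{lem}\label{lem:2}
Let $\mu\in\mathcal M_\alpha$.
\begin{itemize}
\item[(i)] If $2/5\le\alpha<1$, then $\Psi\ge K_\mu(\alpha)$ on $[\alpha,1]$.
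\item[(ii)] If $\alpha\le2/5$ and $r=\sqrt3\,\alpha$, then $\Psi\ge K_\mu(\alpha)$
on $[\alpha,r]$, on the arc $\{|w|=r,\ \Re w\ge0\}$, and on the rays
$\pm i[r,\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For $0\le y\le1$, let $L_b(y)$ be the average of $\log(x/|x-y|)$ over
$x\in[b,1]$. In particular,
\[
L_0(y)=-y\log y-(1-y)\log(1-y),\qquad L_1(y)=-\log(1-y).
\]
For $v=\alpha+(1-\alpha)y$,
\[
\Psi(v)-K_\mu(\alpha)=\E L_b(y)-y\,\E\frac1{X+\alpha/(1-\alpha)} .
\]
The last expectation is at most
$\int_0^12x(x+2/3)^{-1}dx=2-\frac43\log\frac52<0.78$.

The function $\log(x/|x-y|)$ increases for $x<y$ and decreases for $x>y$. Hence
$L_b(y)\ge\min\{L_0(y),L_1(y)\}$. This gives $L_b(y)\ge y$ for $y\le1/2$, which
settles that range. It also gives $L_b(1/2)\ge\log2$.

Next, $L_b(0)=0$, and $L_b$ is convex on $[0,b]$ and concave on $[b,1]$. So
$L_b(y)/y$ is unimodal, and for $y\ge1/2$ it is at least
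$\min\{2\log2,L_b(1)\}$. Now $L_b(1)=L_0(b)/(1-b)$ increases with $b$ and equals
$2\log2$ at $b=1/2$. By \eqref{eq:b}, for $y\ge1/2$,
\[
\frac{\E L_b(y)}y\ge\int_0^{1/2}2L_0(b)\,db+\frac{2\log2}4
=\frac{1+\log2}2>0.84 .
\]

(ii) \emph{The segment.} For $\alpha<v\le r$ we have
$\Psi(v)-K_\mu(\alpha)=\int q\,d\mu$, where
\[
q(u)=\log\frac{u-\alpha}{|u-v|}-\frac{v-\alpha}u .
\]
This function increases on $(\alpha,v)$. For $u>v$ it equals
$\ell(v/u)-\ell(\alpha/u)>0$. With $y=2(v-\alpha)/(3\alpha)<1/2$,
\[
\int_\alpha^1q\,du\ge\int_\alpha^{5\alpha/2}q\,du
=\frac{3\alpha}2\Bigl\{L_0(y)-y\log\frac52\Bigr\}\ge0 .
\]
Since $q$ changes sign once, its average over every $[a,1]$ with $a\ge\alpha$ is
nonnegative. Hence $\int q\,d\mu\ge0$.

\emph{The arc.} Put $\rho(u)=F_\mu(u)/u^2$, and regard $\Psi$ on $|w|=r$ as a
function of $x=\Re w<r$. Differentiating and pairing $u$ with $r^2/u$ gives
\[
\frac{d\Psi}{dx}=r^2\int_0^r\frac{r^2-u^2}{|u-w|^4}
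\{\rho(r^2/u)-\rho(u)\}\,du .
\]
The function $F_\mu$ is convex on $[\alpha,1)$ and vanishes at $\alpha$. So the
integrand is nonnegative provided that
\[
\min\{3/y,5/2\}-1\ge9(y-1)/y^4\qquad(1\le y\le\sqrt3).
\]
This holds because the right side is less than $1$, and
\[
3/y-1-9(y-1)/y^4=(3-y^2)(y^2-3y+3)/y^4\ge0 .
\]
Thus $\Psi\ge\Psi(ir)$ on the arc. The same is true on the rays, by
\eqref{eq:radial}.

\emph{The point $ir$.} We have
\[
\Psi(ir)-K_\mu(\alpha)=\int_1^\infty F_\mu(\alpha y)J(y)\,dy,\qquad
J(y)=\frac3{y(y^2+3)}-\frac1{y^2(y-1)},
\]
and $J>0$ for $y\ge5/2$. The range $y\ge1/\alpha$ contributes
$\frac12\log(1+3\alpha^2)-\ell(\alpha)$. The ratio of this to $\alpha^2$ decreases
in $\alpha$ and exceeds $1/2$ at $\alpha=2/5$. For $1<y\le5/2$, we have
$F_\mu(\alpha y)\le\frac{25}9\alpha^2(y-1)^2$ and
\[
-(y-1)^2J(y)=\frac{y-1}{y^2}\Bigl\{1-\frac{3y(y-1)}{y^2+3}\Bigr\}
\le\frac14\Bigl\{1-\frac34(y-1)\Bigr\}_+ .
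\]
The negative part of the integral is therefore at most
$\frac{25}9\alpha^2\cdot\frac16<\alpha^2/2$.
\end{proof}

\begin{lem}\label{lem:3}
Let $\mu$ be the unit mass at $1$. Then $\Psi\le\pi/2-1$ on the ray
$\arg w=\pi/4$, and $\sup_\Gamma\min_\Gamma\Psi=\pi/2-1$ over loops in $\cS$.
\end{lem}

\begin{proof}
On the ray, $\Psi(x+ix)=\int_0^x[\{(1-u)^2+u^2\}^{-1}-1]\,du$. Its maximum is
$\pi/2-1$, at $x=1$, and every loop meets the ray. On the line $\Re w=1$,
\[
\Psi(1\pm ie^x)=\frac{x\sinh x+\pi/2}{\cosh x}-1\ge\frac\pi2-1,
\]
because $x\sinh x\ge2(\cosh x-1)$. Indent this line to the left at $w=1$, where
$\Psi\to\infty$, and close it by a large arc using \eqref{eq:infty}.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{app:D}
Take a sequence of designs and orders with $R\to\infty$ and $s\le AR^2$. It
suffices to prove $\cE\asymp R^2$ and \eqref{eq:main} along a subsequence. The
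index of the sequence is suppressed, and constants may depend on the sequence.
We write $\Omega\Subset\cS$ if the closure of $\Omega$ is a compact subset of
$\cS$.

We use the two-constants theorem \citep{Ran} in the following form. If a
subharmonic function on a bounded domain is at most $a$, and at most $a-b$ on a
segment in the domain, where $b>0$, then it is at most $a-b\varpi$. The harmonic
measure $\varpi$ of the segment is positive, and tends to $1$ at interior points
of the segment.

\subsection*{Step 1. Passage to a limit}
By Lemma \ref{lem:1}(ii), $R_*\sim R$. The increasing functions
$U_*(\alpha y)/R^2$ are therefore bounded by $Cy^2$. Pass to a subsequence on
which they converge a.e.\ to an increasing function $V$, and on which
$\alpha\to\alpha_0$ and $\nu/R^2\to\theta$. Put
$g_*(z)=K_*(\alpha z)/(Rz)^2$. Dominated convergence applied to
$g_*(z)-g_*(0)$, followed by Lemma \ref{lem:1}(ii), shows that $g_*$ and $g$ both
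converge locally uniformly on $\cS$ to
\[
G(z)=c_0+\int_1^\infty\frac{V(y)\,dy}{y^2(y-z)},\qquad c_0\ge0,\quad G(0)=\frac12 .
\]
Put $\psi(z)=|z|^2\Re G(z)$. We record four properties.
\begin{itemize}
\item[(a)] $\Im G$ is bounded, since $V/y^2$ is bounded.
\item[(b)] $\psi$ is radially nondecreasing in $\Re z<1$, by \eqref{eq:radial}.
By the formula for $G$, $\psi(iy)$ is strictly increasing for $y>0$. Also
$\psi\to\infty$ at infinity in $\Re z\le0$, since
$\Re(y-z)^{-1}\ge y/(y+|z|)^2$ there.
\item[(c)] If $\alpha_0>0$, then $\psi(z)$ is a positive multiple of
$\Psi(\alpha_0z)$ for some $\mu\in\mathcal M_{\alpha_0}$.
\item[(d)] If $\alpha_0<1$, then $g_*\to G$ uniformly, up to both sides of the
cut, on compact subsets of $|z|<1/\alpha_0$. Moreover, $G$ and $G'$ are
continuous at $1$, and $G'(1)\ge0$.
\end{itemize}
To see (d), note that $R_*^2\ge\alpha^2p^2/4$. By Lemma \ref{lem:1}(iii), the
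derivatives of $U_*(\alpha y)/R^2$ are uniformly Lipschitz on compact subsets of
$(0,1/\alpha_0)$, and they vanish for $y\le1$. Now use the Plemelj--Privalov
theorem: a Cauchy integral with Lipschitz density is H\"older continuous up to
each side of the line, with corresponding bounds.

\subsection*{Step 2. Two cases}
Let $\gamma_0=\sup_\Gamma\min_\Gamma\psi$, over loops in $\cS$. Small circles show
that $\gamma_0>0$. Locally uniform convergence gives
\begin{equation}\label{eq:liminf}
\liminf\cE/R^2\ge\gamma_0 .
\end{equation}
For $\gamma>0$, let $\Omega_\gamma$ be the component of
$\{z\in\cS:\psi(z)<\gamma\}$ containing $0$. If $\gamma<\gamma_0$, then a loop
encloses $\Omega_\gamma$, so $\Omega_\gamma\Subset\cS$. Conversely, if
$\Omega_\gamma\Subset\cS$, there are loops arbitrarily close to
$\partial\Omega_\gamma$, so $\gamma\le\gamma_0$. We claim that one of the following
holds:
\[
\text{(I)}\quad\alpha_0<1\text{ and }\gamma_0=G(1);\qquad\qquad
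\text{(II)}\quad\Omega_{\gamma_0}\Subset\cS .
\]
If $\alpha_0<1$, then $\gamma_0\le G(1)$, because every loop meets $(0,1)$. If
$\alpha_0=1$, then $\gamma_0=\pi/2-1$ by Lemma \ref{lem:3}. So $\gamma_0$ is
finite.

Let $\alpha_0<2/5$. By (d), Lemma \ref{lem:2}(ii) passes to the limit. Take the
curve in that lemma, with both sides of the segment, close it on the left using
(b), and move it slightly off the cut. This gives (I).

Let $\alpha_0\ge2/5$, and suppose that (I) fails. By \eqref{eq:radial}, $\psi$ is
radially nonincreasing where $\Re z\ge1/\alpha_0$. The bounded sets
$\Omega_\gamma$, $\gamma<\gamma_0$, thus lie in $\Re z<1/\alpha_0$. So does their
union $\Omega_{\gamma_0}$, which is then bounded by \eqref{eq:infty}. On
$[1,1/\alpha_0]$ we have $\psi>\gamma_0$, by Lemma \ref{lem:2}(i) if $\alpha_0<1$,
and because $\psi(1)=\infty$ if $\alpha_0=1$. Lower semicontinuity gives (II).

In the estimates of $\Delta_s$ below we assume $\theta>0$. The case $\theta=0$ is
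treated in Step 8.

\subsection*{Step 3. The upper bound}
Fix $0<\gamma<\gamma_0$ and a polygonal loop on which $\psi>\gamma$. Eventually
$|z|^2\Re g>\gamma$ on a fixed neighborhood of the loop. By a small circular
detour within this neighborhood, we keep the loop at a fixed distance from
$\zeta$, with bounded length. For real $t$ and $x=|\zeta/z|$,
\[
|e^{-t^2g(z)}(\zeta/z)^\nu|\le x^\nu e^{-\gamma R^2x^2}
\le C\min(x,1/x)\Bigl(\frac\nu{2e\gamma R^2}\Bigr)^{\nu/2},
\]
as one sees by maximizing $x^{\nu\pm1}e^{-\gamma R^2x^2}$. For the last term of
\eqref{eq:rem}, note that
\[
-\log|\varphi(Rx)|=R^2x^2\Re g(ix)
=\int_1^\infty\frac{U(\alpha y)\,x^2}{y(y^2+x^2)}\,dy
\]
increases with $x>0$. Let it equal $\gamma R^2$ at $x_0$; then $x_0^2\ge2\gamma$.
The last term of \eqref{eq:rem} vanishes unless the segment $[0,\zeta]$ meets the
loop, which forces $|\zeta|\ge x_0$. There $U\ge1$ gives
\[
|\varphi(t)|\le e^{-\gamma R^2}\{(1+x_0^2)/(1+|\zeta|^2)\}^{1/2}.
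\]
Since $e^{-\gamma R^2}\le\{\nu/(2e\gamma R^2)\}^{\nu/2}$, Fourier inversion yields
\begin{equation}\label{eq:up}
\Delta_s\le C\Bigl(\frac\nu{2e\gamma R^2}\Bigr)^{\nu/2}.
\end{equation}

\subsection*{Step 4. Reduction of the lower bound}
We show that \eqref{eq:up} cannot hold along a subsequence for any
$\gamma>\gamma_0$. Suppose that it does. Write
\[
t=\sqrt\nu\,\xi,\qquad\tau=\xi^2,\qquad
H(\xi)=\zeta^{-\nu}\{\varphi(t)-\varphi_s(t)\}.
\]
The function $H$ is holomorphic in a fixed strip about the real axis. On bounded
parts of a narrower strip, $|H|\le e^{C\nu}$, by \eqref{eq:rem} with a loop that
encloses all the relevant $\zeta$. For real $t$,
$|\varphi-\varphi_s|\le|t|\int|F-Q_s|\,dx$. Bound the integrand by \eqref{eq:up}
for $|x|\le LR$, and by \eqref{eq:nonunif} elsewhere, with $L$ a large constant.
This gives, locally uniformly for $\xi>0$,
\begin{equation}\label{eq:small}
\nu^{-1}\log|H(\xi)|\le-\tfrac12\log(2e\gamma\xi^2)+o(1).
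\end{equation}
We contradict \eqref{eq:small} in each of the two cases.

\subsection*{Step 5. Case (I)}
At $\tau=1/(2\gamma_0)$, the function $\gamma_0\tau-\frac12\log(2e\gamma\tau)$ is
negative. Fix $\tau'\in(0,1/(2\gamma_0))$ at which it is still negative, and put
\[
h_\tau(z)=\Re[\tau\{\gamma_0-G(z)\}]-\log|z|,\qquad
\kappa=1-2\gamma_0\tau'>0 .
\]
We find $\eta>0$ with the following property. For every small $\eps>0$ there is a
loop on which $h_\tau\le C\eps$ for all complex $\tau$ within distance $\eta$ of
$[0,\tau']$. Here $\eta$ and $C$ do not depend on $\eps$.

The Taylor coefficients of $G$ are nonnegative, so $|G|\le G(1)=\gamma_0$ on the
unit disk. Thus $\psi(z)\ge\gamma_0-\eps$ implies $\log|z|\ge-C\eps$. Since
$1-|z|^{-2}\le2\log|z|$, it also implies
\begin{equation}\label{eq:h}
h_\tau(z)\le-\kappa\bigl|\log|z|\bigr|+\eta|G(z)-\gamma_0|+C\eps .
\end{equation}
Choose a loop near $\partial\Omega_{\gamma_0-\eps/2}$ on which
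$\gamma_0-\eps<\psi<\gamma_0$. By (a), $|G|\le C$ on it. If $G$ is constant,
\eqref{eq:h} already gives the property.

Otherwise $G'(0)>0$, so $\psi<\gamma_0$ on the closed unit disk except at $1$. By
(d), choose $\delta<1/8$ and $\eta$ so that
$\partial h_\tau/\partial(\Re z)\le-1/2$ for $|z-1|\le4\delta$. For small $\eps$,
points with $|z-1|\ge\delta$ and $\psi(z)\ge\gamma_0-\eps$ have $\log|z|$ bounded
below by a positive constant. On that part of the loop, \eqref{eq:h} gives
$h_\tau\le C\eps$ if $\eta$ is small. For $|z-1|\le\delta$,
\[
|G(z)-\gamma_0|\le C\bigl(|\Im z|+\bigl|\log|z|\bigr|\bigr),
\]
so there $h_\tau\le|\Im z|/2+C\eps$ if $\eta$ is small. Now deform the loop by
$z\mapsto z+\chi(z)|\Im z|$, where $0\le\chi\le1$ is smooth, equals $1$ for
$|z-1|\le\delta$, and vanishes for $|z-1|\ge2\delta$. The deformation stays in
$\cS\setminus\{0\}$ and lowers $h_\tau$ by at least $\chi|\Im z|/2$. This proves
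the property.

Let $\xi$ lie in a thin complex neighborhood of $[0,\sqrt{\tau'}]$, so that
$\tau$ is in the range above and $|\Re\zeta|\le1/4$. Apply \eqref{eq:rem} to a
polygonal approximation of this loop, with a small detour as in Step 3. If the
last term is present, then $[0,\zeta]$ meets the undeformed part of the loop, and
$\psi(\zeta)\ge\gamma_0-\eps$ by (b). As $G(\zeta)$ is bounded, \eqref{eq:h} gives
$h_\tau(\zeta)\le C\eps$ too, for small $\eta$. Since $\eps$ is arbitrary, the
holomorphic function $H_1(\xi)=e^{\nu\gamma_0\xi^2}H(\xi)/\xi^2$ satisfies
\[
\nu^{-1}\log|H_1|\le o(1)
\]
on a fixed connected neighborhood of $[0,\sqrt{\tau'}]$. Near $0$ this uses
\eqref{eq:lead} and the maximum principle.

By \eqref{eq:small} and the choice of $\tau'$, $\nu^{-1}\log|H_1|$ is eventually
below a negative constant on a real segment near $\sqrt{\tau'}$. The
two-constants theorem gives $|H_1(0)|\le e^{-c\nu}$. But by \eqref{eq:lead} and
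\eqref{eq:gk}, $|H_1(0)|=\nu g_\nu\ge1/(3R^2)$. Since $\nu\asymp R^2$, this is a
contradiction.

\subsection*{Step 6. Case (II): a critical frequency}
For $\tau\in\mathbb C$, put $f_\tau(z)=ze^{\tau G(z)}$. Let $r(\tau)$ be the
largest radius such that the local inverse of $f_\tau$ at $0$ extends to a
holomorphic map $Z_\tau:\{|x|<r(\tau)\}\to\cS$. It is finite because $\cS$ is
conformally a disk. Let $D_\tau$ be the image of $Z_\tau$.

Suppose that the component of $\{|f_\tau|<\rho\}$ containing $0$ is $\Subset\cS$.
Then $f_\tau$ maps it properly onto the disk of radius $\rho$, with one simple
zero, and hence conformally. So $r(\tau)\ge\rho$. This shows that $r$ is lower
semicontinuous. Montel's theorem for maps into $\cS$ shows that $r$ is upper
semicontinuous, and that $Z_\tau(x)$ is jointly continuous.

For $\tau>0$, the inequality $e^x\ge ex$ gives $|f_\tau|^2\ge2e\tau\psi$. The
component of $\{|f_\tau|^2<2e\gamma_0\tau\}$ containing $0$ therefore lies in
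$\Omega_{\gamma_0}$, and
\begin{equation}\label{eq:r}
r(\tau)^2\ge2e\gamma_0\tau\qquad(\tau>0).
\end{equation}
We claim that equality holds at some $\tau_0>0$. Suppose not. On a small circle
$|z|=\delta$ we have $|f_\tau|^2\ge\delta^2e^{\tau/2}$, which exceeds
$4e\gamma_0\tau$ for $\tau$ outside a compact subset of $(0,\infty)$. By
continuity on that subset, there is $\gamma_1\in(\gamma_0,2\gamma_0)$ such that
$r(\tau)^2>2e\gamma_1\tau$ for all $\tau>0$, and
\[
W_1=\{Z_\tau(x):\tau>0,\ |x|^2\le2e\gamma_1\tau\}\Subset\cS .
\]
For $z\in\Omega_{\gamma_1}\setminus\{0\}$, put $\tau(z)=|z|^2/(2\gamma_1)$. Then
\[
|f_{\tau(z)}(z)|^2=|z|^2e^{\psi(z)/\gamma_1}<2e\gamma_1\tau(z).
\]
The identity $Z_{\tau(z)}(f_{\tau(z)}(z))=z$ holds for small $z$. The set where it
holds is closed by continuity, and open by the inverse function theorem. Hence
$\Omega_{\gamma_1}\subset W_1$, contrary to $\gamma_1>\gamma_0$. This proves the
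claim, and it follows that $D_{\tau_0}\subset\Omega_{\gamma_0}$.

Let $W\subset\cS$ be a compact neighborhood of the closure of $D_{\tau_0}$. Then
$D_\tau\subset W$ for all complex $\tau$ near $\tau_0$. To prove this, suppose
that $\tau_k\to\tau_0$ and $Z_{\tau_k}(x_k)\notin W$. Let
$\rho_k\uparrow r(\tau_0)$ so slowly that $Z_{\tau_k}-Z_{\tau_0}\to0$ uniformly on
$|x|\le\rho_k$. The radial segments from modulus $\rho_k$ to $x_k$ have lengths
tending to $0$. Their images under $Z_{\tau_k}$ contain arcs in $W$ with
diameters bounded below. A Hausdorff limit of these arcs is a nontrivial
continuum on which $f_{\tau_0}$ is constant, which is impossible.

\subsection*{Step 7. Case (II): absence of cancellation}
We show that there are complex $\tau$ arbitrarily near $\tau_0$ such that
\begin{itemize}
\item[(1)] $|f_\tau(i\sqrt{\theta\tau})|\ne r(\tau)$;
\item[(2)] the critical points of $f_\tau$ in $W$ are simple, and $|f_\tau|$ takes
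distinct values at them.
\end{itemize}
For $\tau>0$, the quantity
$|f_\tau(i\sqrt{\theta\tau})|^2/\tau
=\theta\exp\{2\psi(i\sqrt{\theta\tau})/\theta\}$
is strictly increasing, whereas $r(\tau)^2/\tau$ has a minimum at $\tau_0$. So
(1) holds on an open set with $\tau_0$ in its closure.

It remains to show that (2) holds on a dense set. Since we may assume that (I)
fails, (c) applies and $G'(0)>0$. The critical points solve $1+\tau zG'(z)=0$.
Except for finitely many $\tau$, those in $W$ are simple, and lie locally on
finitely many nonconstant holomorphic branches. Suppose that two branches satisfy
$|f_\tau(z_1(\tau))|=|f_\tau(z_2(\tau))|$ on an open set. The ratio of the two
critical values is then a constant $e^{i\vartheta}$. Logarithmic differentiation
in $\tau$ gives $G(z_1)=G(z_2)$, so $z_1=e^{i\vartheta}z_2$. Hence
$G(e^{i\vartheta}z)=G(z)$ on an open set, and so throughout the star-shaped domain
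$\cS\cap e^{-i\vartheta}\cS$. As $G'(0)>0$, we get $e^{i\vartheta}=1$, and the
branches coincide. Thus (2) holds on a dense set.

Fix $\tau$ near $\tau_0$ satisfying (1) and (2). As $x$ approaches the circle
$|x|=r(\tau)$, the limit points of $Z_\tau(x)$ lie in $W$. If such a limit point is
not critical, $Z_\tau$ continues holomorphically across the circle there. By (2)
and the maximality of $r(\tau)$, there is exactly one exceptional point $x_1$ on
the circle. It has a simple critical point $z_1$ as its limit point, and near
$x_1$ the map $Z_\tau$ is a locally univalent function of $\sqrt{x_1-x}$.

So $Z_\tau$ extends to a slightly larger disk, slit radially outward from $x_1$.
The image of the boundary of this slit disk is a loop $\Gamma$ in $\cS$. It
crosses $z_1$ along the steepest descent path of $-\log|f_\tau|$, and
$|f_\tau|>r(\tau)$ at all its other points. By (1), it avoids
$\lim\zeta=i\sqrt{\theta\tau}$ if the disk is enlarged little enough.

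The integrand in \eqref{eq:rem} is $(ze^{\tau g(z)})^{-\nu}/(z-\zeta)$, and
$g\to G$ near $\Gamma$. Shift $\Gamma$ locally through the simple critical point
of $ze^{\tau g(z)}$ that tends to $z_1$. Laplace's method at a single
nondegenerate saddle shows that the integral has modulus
$r(\tau)^{-\nu}e^{o(\nu)}$. By (1), the last term of \eqref{eq:rem} is either zero
or of a different exponential order. Therefore
\begin{equation}\label{eq:big}
\liminf\nu^{-1}\log|H(\sqrt\tau)|\ge-\log r(\tau).
\end{equation}
On the other hand, \eqref{eq:small}, the bound $|H|\le e^{C\nu}$ and the
two-constants theorem give
\[
\limsup\nu^{-1}\log|H|\le-\log r(\tau_0)-\tfrac14\log(\gamma/\gamma_0)
\]
on a fixed complex neighborhood of $\sqrt{\tau_0}$. Since $r$ is continuous, this
contradicts \eqref{eq:big} for $\tau$ close enough to $\tau_0$.

\subsection*{Step 8. Conclusion}
We check that $\cE/R^2\to\gamma_0$, for any $\theta\ge0$. In case (I), this follows
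from \eqref{eq:liminf} and $\cE/R^2\le g_*(1)\to G(1)$. In case (II), suppose that
$\cE/R^2>\gamma>\gamma_0$ along a subsequence. The proof of \eqref{eq:r}, applied
to $g_*$, shows that the inverse of $ze^{\tau_0g_*(z)}$ maps the disk
$|x|^2<2e\gamma\tau_0$ into $\cS$. By Montel's theorem,
$r(\tau_0)^2\ge2e\gamma\tau_0$, contrary to the choice of $\tau_0$.

For $\theta>0$, Steps 3--7 now give \eqref{eq:main}. For $\theta=0$, both sides of
\eqref{eq:main} are $o(R^2)$, by \eqref{eq:crude}. Finally, \eqref{eq:crude} gives
$\Delta_s\ge1$ for $s\ge AR^2$ when $A$ is large. The function $x\log(x/e)$ has its
unique minimum $-1$ at $x=1$. Taking $x=s/(2\cE)$ proves the remaining
assertions. \qed

\section{Proof of Theorem \ref{thm:3}}\label{app:E}
By Appendix \ref{app:C}, $K_*=(p^2/4)K_\mu$ with $\mu\in\mathcal M_\alpha$. Every
loop meets $(0,\alpha)$, where $\Psi\le K_\mu(\alpha)$. It also meets the ray
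$\arg w=\pi/4$, where $\Psi\le\pi/2-1$ by averaging Lemma \ref{lem:3} over $u$.
This proves the upper bound.

If $p\ge3N_1/5$, then $\alpha\le2/5$. Close the curve of Lemma \ref{lem:2}(ii) by
\eqref{eq:infty}, and move it slightly off the cut, using the continuity of $\Psi$
in $|w|<1$. This proves (i).

If $p\le N_1/4$, then $K_\mu(\alpha)\ge\ell(3/4)>0.63>\pi/2-1$, which proves (ii).

In (iii), $\alpha\to1$, so $R^2\sim p^2/4$ and the limit in Appendix \ref{app:D} is
$G(z)=\ell(z)/z^2$. Step 8 and Lemma \ref{lem:3} give $\cE/R^2\to\pi/2-1$. \qed

\end{document}
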